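# A/A Tests for Online Decision-Making: Least Squares with Two Identical Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\varepsilon$-greedy least squares policy when its two actions are identical and their common mean reward is not linear. In a randomized experiment the estimated treatment effect would vanish. The adaptive policy, however, turns out to be a stochastic Gauss–Newton algorithm that fits a hinge to the mean reward. This leads to a necessary and sufficient condition for consistency that does not depend on the exploration schedule. Every nonlinear reward violates it either when maximized or when minimized. For rewards of convex type, the policy invents treatment effect heterogeneity with probability one. For rewards of concave type, under a covariance condition, it stops personalizing and commits to one of the two actions. The estimator is then root-$t$ consistent, and its limit is given by a Brownian motion reflected in a cone. In a quadratic example, the nominal 5% test for an average effect has asymptotic size 23% in dimension 3 and above 99% in dimension 20, however small the curvature.

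## 1 Introduction

Before a system that personalizes decisions is trusted, it is often given two copies of the same treatment to compare. Such an A/A test should find no difference between the copies, either on average or for any kind of user. In a randomized experiment, regression passes this test even when the regression model is wrong (Rosenblum and van der Laan, 2009; Lin, 2013). We ask whether it still passes when the regression also assigns the treatments.

Chen, Lu and Song (2021) studied the two-armed contextual bandit that fits ordinary least squares (OLS) to each action and follows an $\varepsilon$-greedy policy. They derived Wald inference under a linear reward model. For nonlinear rewards they argued, and showed by simulation, that OLS is biased because each action is mostly observed on its own part of the covariate space. With identical actions, nothing in the environment favors any division of that space. A bias can persist only if the estimation error sustains the division that causes it.

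Earlier work does not decide whether this happens. Zhang, Janson and Murphy (2020) found non-normal limits at zero treatment effect in correctly specified models, where OLS remains consistent. Krishnamurthy, Hadad and Athey (2021) gave examples in which refitting a misspecified model degrades the policy. Guo and Xu (2025, 2026) exhibited non-convergent policies numerically and gave sufficient conditions for stability. Closest to our question, Zhang, Closser, Trella and Murphy (2024) proved that least squares need not converge to a constant in a two-period $\varepsilon$-greedy trial. Their example has a linear baseline and a nonlinear treatment effect, so its actions differ. Self-confirming misspecified beliefs are also studied in economics (Esponda and Pouzo, 2016), including under Thompson sampling over finitely many models (Dai, Chen and Qian, 2026).

We make two contributions. First, we characterize consistency. Let $r$ be the residual of the mean reward from its best linear approximation. The online OLS estimator is consistent if and only if $\mathbb E\{|b^Tx|\,r(x)\}\le0$ for all $b$. When $r$ is positive in the tails of the covariate distribution and a nondegeneracy condition holds, the Wald statistic for the difference between the actions grows linearly with probability one.

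Second, we find the limiting distribution for a class of rewards on the consistent side. There the policy, the design matrices and the estimator all converge, yet Wald inference fails. The estimated effect is confined to the cone of linear rules that give everyone the same action. This moves the sampling noise of all coordinates into the estimated average effect. To our knowledge, neither the criterion nor this limit has appeared before.

Several tools are borrowed. Hinge regression is due to Breiman (1993), and Pucar and Sjöberg (1998) recognized his offline algorithm as a Newton method. We also use the least squares recursion of Lai and Wei (1982), Lyapunov functions in the style of Lamperti (1960), and the comparison argument of Tanaka (1979) for reflected paths.

Section 2 defines the policy. Section 3 treats consistency, Section 4 gives the limiting distribution, and Section 5 works out examples. Section 6 discusses the scope of the results. All proofs are in the supplementary material that follows it.

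## 2 Problem Setting and Decision Policy

Let $(x_t,y_t)$ be i.i.d., with $x_t=(1,z_t^T)^T\in\mathbb R^d$ and $d\ge2$. At time $t$ we see $x_t$, choose $a_t\in\{0,1\}$, and receive $y_t$ whichever action was chosen. Write $\phi(x)=\mathbb E(y\mid x)$, and let $\mathcal F_t$ be the history up to time $t$.

**Assumption 1.** The vector $z$ has a bounded Lebesgue density with compact support.

**Assumption 2.** The reward $y$ is bounded and $\mathbb E\,\mathrm{Var}(y\mid x)>0$.

The online OLS estimators and their difference are
$$
A_{i,t}=\sum_{s\le t}I\{a_s=i\}x_sx_s^T,\qquad \hat\beta_{i,t}=A_{i,t}^{-1}\sum_{s\le t}I\{a_s=i\}x_sy_s,\qquad b_t=\hat\beta_{1,t}-\hat\beta_{0,t}.
$$
Actions are fair coin flips during a warm-up, which ends at the first $t\ge T_0$ with both matrices invertible. Afterwards $a_t\sim\mathrm{Bernoulli}(\hat\pi_t)$, where
$$
\hat\pi_t=\tfrac12\{1+\rho_t\,\mathrm{sgn}(b_{t-1}^Tx_t)\},\qquad \rho_t=1-\varepsilon_t .
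$$
This is the policy of Chen et al. (2021), with ties broken by a fair coin. As in their work, $\varepsilon_t\in(0,1]$ is non-increasing and $t\varepsilon_t^2\to\infty$. We assume that its limit satisfies $\varepsilon_\infty<1$. These conditions and Assumptions 1 and 2 hold throughout.

The policy is unaffected by invertible affine changes of $z$, so we normalize $\mathbb E(xx^T)=I$. The first coordinate $b_{t,1}$ is then the estimated average treatment effect. Let $\hat\sigma_i^2$ be the mean squared residual for action $i$. The variance estimator of Chen et al. gives the Wald statistics
$$
\hat S_t=\sum_{i=0,1}\hat\sigma_i^2(A_{i,t}/t)^{-1},\qquad W_t=t\,b_t^T\hat S_t^{-1}b_t,\qquad W_t^{\rm ave}=t\,b_{t,1}^2/(\hat S_t)_{11}.
$$
They test for any effect and for an average effect, respectively. We set both to infinity if $\hat S_t$ is singular.

Both actions have the least false parameter $\beta^*=\mathbb E(xy)$. Define
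$$
u=y-x^T\beta^*,\qquad r(x)=\phi(x)-x^T\beta^*,\qquad \Omega=\mathbb E(u^2xx^T).
$$
Then $\mathbb E(xr)=0$ and $\Omega$ is positive definite. The estimation error is $\Delta_t=(\Delta_{0,t},\Delta_{1,t})$ with $\Delta_{i,t}=\hat\beta_{i,t}-\beta^*$.

For $b\ne0$, let $p(b)=P(b^Tx<0)$ be the share of the population to which rule $b$ recommends action 0, and put $p(0)=1/2$. Finally, let
$$
\mathcal C=\{b: b^Tx\ge0\text{ for all $x$ in the support}\}.
$$
This closed convex cone contains $e_1=(1,0,\dots,0)^T$ in its interior. The rules in $\mathcal C\cup-\mathcal C$ are those that do not personalize.

## 3 Consistency of the Online OLS Estimator

### 3.1 A Necessary and Sufficient Condition

A greedy step predicts the reward by the larger of two linear functions, that is, by a hinge. For $\Delta=(\Delta_0,\Delta_1)$ define
$$
\ell_\rho(\Delta)=\rho\left[\mathbb E\{u-\max(x^T\Delta_0,x^T\Delta_1)\}^2-\mathbb Eu^2\right]+\frac{1-\rho}{2}\|\Delta\|^2,
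\qquad h(b)=\mathbb E\{|b^Tx|\,r(x)\}.
$$

**Proposition 3.1 (The policy fits a hinge).** *With $b=\Delta_1-\Delta_0$ and $m=(\Delta_0+\Delta_1)/2$,*
$$
\ell_\rho(\Delta)=\tfrac12\|\Delta\|^2+\rho\,\mathbb E(|b^Tx|\,m^Tx)-\rho\,h(b).\tag{3.1}
$$
*After the warm-up, $\mathbb E\{(y_t-x_t^T\hat\beta_{a_t,t-1})^2\mid\mathcal F_{t-1}\}=\mathbb Eu^2+\ell_{\rho_t}(\Delta_{t-1})$. If $b_{t-1}\ne0$, then*
$$
\mathbb E\left[I\{a_t=i\}x_t(y_t-x_t^T\hat\beta_{i,t-1})\mid\mathcal F_{t-1}\right]=-\tfrac12\nabla_{\Delta_i}\ell_{\rho_t}(\Delta_{t-1}).\tag{3.2}
$$

Thus the OLS update is a stochastic Gauss–Newton step for the hinge loss, with exploration acting as a ridge penalty. The penalty is quadratic near zero, whereas $h$ is homogeneous of degree one. Exploration therefore cannot offset a direction in which $h$ is positive.

Let $L_t=\ell_{\rho_t}(\Delta_t)$, and define the event of *spurious heterogeneity* as $\mathcal H=\{\limsup_t L_t<0\}$.

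**Theorem 3.1 (Consistency criterion).**

1. *If $h(b)\le0$ for all $b$, then $\|\Delta_t\|^2=O\{(\log t)^2/(t\varepsilon_t)\}$ almost surely.*
2. *Otherwise $P(\mathcal H)>0$. Almost surely on $\mathcal H$, each of the sequences*
$$\|b_t\|,\qquad \min\{p(b_t),1-p(b_t)\},\qquad W_t/(t\varepsilon_t)$$
*has a positive lower limit.*
3. *If $\varepsilon_\infty>0$, then almost surely either $\Delta_t\to0$ or $\mathcal H$ occurs.*

On $\mathcal H$ the policy keeps recommending each copy of the treatment to a substantial group of users, with ever stronger apparent evidence. The criterion involves neither the noise level nor the schedule $\varepsilon_t$. It does depend on the sign of the reward, since replacing $y$ by $-y$ replaces $h$ by $-h$.

**Corollary 3.1 (Maximizing versus minimizing).** *The online OLS estimator is consistent both for the reward $y$ and for the reward $-y$ if and only if $\phi$ is linear almost surely.*

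### 3.2 Almost Sure Failure

Theorem 3.1 leaves open whether $\mathcal H$ is a rare accident of the first few rounds. We now show that it can be certain.

**Assumption 3.** $\mathbb E[xr(x)I\{b^Tx<0\}]\neq0$ for every $b\notin\mathcal C\cup-\mathcal C$.

This says that no proper half-space of the population has the same least squares fit as the whole population. The displayed vector has inner product $-h(b)/2$ with $b$. Hence the assumption holds whenever $h$ has no zero outside $\mathcal C\cup-\mathcal C$.

**Theorem 3.2 (Spurious heterogeneity with probability one).** *Let $\varepsilon_\infty>0$ and let Assumption 3 hold. Suppose that, for some $p_0>0$,*
$$\mathbb E\{r(x)\mid b^Tx<0\}>0\quad\text{whenever } b\ne0 \text{ and } 0<p(b)\le p_0 .$$
*Then $P(\mathcal H)=1$. In particular, $\liminf_t W_t/t>0$ almost surely.*

The tail condition describes a feedback loop. An action that happens to be preferred in a tail of the covariate distribution collects positive residuals there. Its fitted reward rises in that tail, and the region where it is preferred grows.

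## 4 Inference When the Estimator Is Consistent

### 4.1 The Limiting Policy

When the tail residuals are negative, the feedback is reversed. The function $h$ always vanishes on $\mathcal C\cup-\mathcal C$, so the following is a strict form of the criterion in Theorem 3.1.

**Assumption 4.** $h(b)<0$ for $b\notin\mathcal C\cup-\mathcal C$. For some $p_0>0$, $r\le0$ almost surely on every half-space of probability at most $p_0$.

**Assumption 5.** $\operatorname{tr}\Omega>2\max\{b^T\Omega b: b\in\mathcal C,\ \|b\|=1\}$.

Assumption 4 implies Assumption 3. Assumption 5 prevents repeated passages between $\mathcal C$ and $-\mathcal C$ through the origin. For noise of constant variance $\sigma^2$, it holds whenever $\sup r^2<(d-2)\sigma^2$, because the eigenvalues of $\Omega$ lie in $[\sigma^2,\sigma^2+\sup r^2]$.

**Theorem 4.1 (Loss of personalization).** *Let $\varepsilon_\infty>0$. Under Assumption 4,*
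$$\frac1t\sum_{s\le t}\min\{p(b_s),1-p(b_s)\}\to0\quad\text{almost surely.}$$
*If Assumption 5 also holds, then $p(b_t)$ converges almost surely, to 0 or to 1 with probability $1/2$ each.*

We record the winning action by $J=1$ if $p(b_t)\to0$ and $J=-1$ otherwise. It receives the long-run share $\pi_+=1-\varepsilon_\infty/2$ of the users, and its copy receives $\pi_-=\varepsilon_\infty/2$.

### 4.2 Parameter Inference

Let $\mathcal C^*=\{k:k^Tb\ge0\text{ for all }b\in\mathcal C\}$. For every continuous path $X$ starting in $\mathcal C$, there is a unique continuous pair $(Z,\Lambda)$ with $\Lambda(0)=0$ such that
$$
Z=X+\Lambda\in\mathcal C,\qquad \text{the increments of $\Lambda$ lie in }\mathcal C^*,\qquad Z^Td\Lambda=0.\tag{4.1}
$$
Moreover, $Z$ depends continuously on $X$ under uniform convergence on compact intervals (Tanaka, 1979). Let $\mathcal Z=Z(1)$ when $X$ is a Brownian motion started at zero with covariance $\Omega$.

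**Theorem 4.2 (Limiting distribution of the online OLS estimator).** *Let $\varepsilon_\infty>0$ and let Assumptions 4 and 5 hold. Conditionally on either value of $J$,*
$$
\sqrt{t\pi_+\pi_-}\;J\,b_t\overset d\to\mathcal Z,\qquad
W_t\overset d\to\frac{\|\mathcal Z\|^2}{\Omega_{11}},\qquad
W_t^{\rm ave}\overset d\to\frac{\mathcal Z_1^2}{\Omega_{11}}.
$$
*If $\Omega$ is a multiple of the identity, then $\mathcal Z$ has the law $\mathcal N_d(0,\Omega)$ conditioned on $\mathcal C$.*

A randomized experiment with allocation $\pi_+:\pi_-$ would give the limit $\mathcal N_d(0,\Omega)$. Reflection preserves the mean squared length of this vector but turns it toward $e_1$. The limits of the two Wald statistics are the same for every $\varepsilon_\infty\in(0,1)$.

**Corollary 4.1 (Size of the test for an average effect).** *In the setting of Theorem 4.2, suppose the convex hull of the support of $z$ contains the centered ball of radius $R$. Let $\nu=\operatorname{tr}\Omega/\lambda_{\max}(\Omega)$. For any critical value $w>0$ with $s=w(1+R^{-2})<\nu$,*
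$$
\liminf_{t\to\infty}P(W_t^{\rm ave}>w)\ge1-(s/\nu)^{\nu/2}e^{(\nu-s)/2}.
$$

## 5 Examples

### 5.1 One Covariate

Let $d=2$, and let $\phi$ be continuous and strictly convex on the smallest interval containing the support of $z$. Since $r$ is orthogonal to all linear functions, it changes sign twice, with pattern $+,-,+$. In particular it is positive near both endpoints.

Let $l$ be the linear function agreeing with $|b^Tx|$ at the two zeros of $r$. By convexity, $(|b^Tx|-l)r\ge0$. Hence $h(b)>0$ unless $|b^Tx|$ is linear on the support, that is, unless $b\in\mathcal C\cup-\mathcal C$.

Theorem 3.2 therefore applies to every such convex reward, for every covariate density in Assumption 1. By symmetry, every continuous strictly concave reward satisfies Assumption 4.

### 5.2 A Quadratic Reward in Any Dimension

Let $k=d-1$, and let $z$ be uniform on the centered ball of radius $R=\sqrt{k+2}$. Take $\varepsilon_\infty>0$ and
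$$y=x^T\beta+c\|z\|^2+e,$$
where $e$ is independent bounded noise with mean zero and variance $\sigma^2>0$. Then $r=c(\|z\|^2-k)$, which has the sign of $c$ near the boundary. For a unit vector $v$,
$$\mathbb E(r\mid v^Tz)=\frac{2c}{k+1}\{(v^Tz)^2-1\}.$$
By Section 5.1, $h$ has the sign of $c$ outside $\mathcal C\cup-\mathcal C$. So if $c>0$, the test based on $W_t$ rejects with probability tending to one.

If $c<0$, Assumption 4 holds. Since $\|z\|^2/R^2\sim\mathrm{Beta}(k/2,1)$, we find $\Omega=\operatorname{diag}(\Omega_{11},\Omega_{22}I_k)$ with
$$
\Omega_{11}=\sigma^2+\mathbb Er^2,\qquad \Omega_{22}=\sigma^2+\left\{1+\frac{4(2-k)}{k(k+6)}\right\}\mathbb Er^2 .
$$
For $k=1$ we have $\Omega_{22}>\Omega_{11}$, and the maximum in Assumption 5 is $(3\Omega_{11}+\Omega_{22})/4$. For $k\ge2$ the factor in braces lies in $[7/9,1]$, so $\nu\ge1+7k/9>2$. Assumption 5 holds in both cases.

For $d=3$, $\Omega$ is a multiple of the identity, and $W_t$ has its nominal $\chi^2_3$ limit. However, $\mathcal Z_1/\sqrt{\Omega_{11}}$ has density proportional to $e^{-s^2/2}(1-e^{-s^2/8})$ on $s>0$. With $\bar\Phi$ the standard normal tail, the nominal 5% test for an average effect has asymptotic size
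$$
\frac{\bar\Phi(1.96)-(2/\sqrt5)\,\bar\Phi(1.96\sqrt5/2)}{1/2-1/\sqrt5}\approx0.233 .
$$
For $d=20$, Corollary 4.1 applies with $s<4.03$ and $\nu>15.7$, and gives a size above $0.99$. These figures hold for every $c<0$.

## 6 Discussions

For online OLS, consistency under the null hypothesis is a one-sided shape constraint on the reward. Section 5.2 shows that an arbitrarily small departure from linearity can invalidate Wald inference in either direction. Convexity produces false heterogeneity, and concavity produces a false overall winner. Both come from the drift $\nabla h$ in the unweighted normal equations, which the propensity weights of Chen et al. (2021) remove.

The results are asymptotic, and we have not quantified how long a small curvature takes to become visible. We have also assumed bounded rewards. Further questions include the value of $P(\mathcal H)$ when $h$ changes sign and Theorem 3.2 does not apply, and the limiting law when Assumption 5 fails or $\varepsilon_\infty=0$.

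---

## SUPPLEMENTARY MATERIAL

Section S1 proves the main results, using five lemmas stated and proved in Section S2. We first fix notation for both.

Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The positive constants $c,C$ may change from line to line, and terms that are undefined during the warm-up are omitted from sums. We often use Lévy's zero–one law: $P(E\mid\mathcal F_t)\to I_E$ almost surely. Put
$$
N_{i,t}=A_{i,t}\Delta_{i,t}=\sum_{s\le t}I\{a_s=i\}x_su_s,\qquad G_t=N_{0,t}+N_{1,t},
$$
$$
Q_t=\sum_i\Delta_{i,t}^TA_{i,t}\Delta_{i,t},\qquad \gamma_t=\sum_i\operatorname{tr}A_{i,t}^{-1}.
$$
Here $G_t$ is a centered i.i.d. sum, and $Q_t$ equals $\sum_{s\le t}u_s^2$ minus the residual sum of squares. With $A=A_{a_t,t-1}$, $v_t=x_t^T\Delta_{a_t,t-1}$ and $g_t=x_t^TA^{-1}x_t$, the Sherman–Morrison formula gives
$$
\Delta_{a_t,t}-\Delta_{a_t,t-1}=\frac{A^{-1}x_t(u_t-v_t)}{1+g_t},\quad
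\gamma_{t-1}-\gamma_t=\frac{\|A^{-1}x_t\|^2}{1+g_t},\quad
Q_t-Q_{t-1}=u_t^2-\frac{(u_t-v_t)^2}{1+g_t}.\tag{S.1}
$$

Assumption 1 implies
$$P(|b^Tx|\le s\|b\|)\le Cs\qquad(b\ne0,\ s>0).\tag{S.2}$$
Indeed, if the slope part of $b/\|b\|$ is small then $|b^Tx|\ge\|b\|/2$. Otherwise the event is a slab of width $O(s)$. Consequently, away from the origin, $p$ is continuous and $h$ has the locally Lipschitz gradient
$$\nabla h(b)=\mathbb E\{\mathrm{sgn}(b^Tx)xr\}=-2\,\mathbb E[xrI\{b^Tx<0\}],\qquad b^T\nabla h(b)=h(b).\tag{S.3}$$
We set $\nabla h(0)=0$.

When $\varepsilon_\infty>0$ we also use
$$\theta_t=tb_t,\qquad P_t=\tfrac t2(A_{0,t}^{-1}+A_{1,t}^{-1}),\qquad V_t=N_{1,t}/\pi_+-N_{0,t}/\pi_- .$$
After the warm-up,
$$\mathbb E_t(V_{t+1}-V_t)=\rho_{t+1}\nabla h(\theta_t)/(2\pi_+\pi_-).\tag{S.4}$$

Call $t$ *regular* if $t\ge t_0$, the warm-up is over, $\lambda_{\min}(A_{i,t})\ge t\varepsilon_\infty/4$ for both $i$, and $\|\Delta_t\|\le\delta$. The small constant $\delta$ and the large constant $t_0$ are always chosen last, and other constants do not depend on them. At regular times, $\rho_t\ge c$ and $P_t$ lies in a fixed compact set of positive definite matrices. Since $G_t=(A_{0,t}+A_{1,t})\Delta_{0,t}+A_{1,t}b_t$, at these times we also have
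$$\|\Delta_t\|\le C(\|\theta_t\|+\|G_t\|)/t.\tag{S.5}$$

For a function $f(\theta,P)$, write $f_t=f(\theta_t,P_t)$ and $\mathcal Df=(\nabla_\theta f)^TP\nabla h(\theta)$. Define
$$n=(\theta^TP^{-1}\theta)^{1/2},\qquad \omega=h(\theta)/n.$$
By (S.3) and the Cauchy–Schwarz inequality,
$$\mathcal Dh=\nabla h^TP\nabla h,\qquad \mathcal Dn=\omega,\qquad \mathcal D\omega=(\mathcal Dh-\omega^2)/n\ge0.\tag{S.6}$$

## S1 Proofs of Main Results

### Proof of Proposition 3.1

Substituting $\max(x^T\Delta_0,x^T\Delta_1)=m^Tx+|b^Tx|/2$ and using $\mathbb E(xu)=0$ gives (3.1). The policy is greedy with probability $\rho_t$ and uniform otherwise, which gives the prediction error. For $b\ne0$ ties have probability zero, so we may differentiate under the expectation:
$$\nabla_{\Delta_i}\ell_\rho=-2\,\mathbb E\left[\left(\rho I\{x^T\Delta_i>x^T\Delta_{1-i}\}+\tfrac{1-\rho}2\right)x(u-x^T\Delta_i)\right].$$
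This is (3.2). ∎

### Proof of Theorem 3.1

*Part 1.* Let $q_t=g_t/(1+g_t)$. By Lemma 1, it suffices to work on the events, indexed by $\tau$, that the warm-up is over by time $\tau$ and $\lambda_{\min}(A_{i,\tau})\ge3\sup\|x\|^2$ for both $i$. There $q_t\le1/4$ for $t>\tau$, so (S.1) gives
$$Q_t-Q_{t-1}=2u_tv_t-v_t^2+q_t(u_t-v_t)^2\le2u_tv_t+Cq_t .$$
Moreover, $\mathbb E_{t-1}(2u_tv_t)=\rho_th(b_{t-1})\le0$.

We have $q_t\le\log(1+g_t)$, which is the increment of $\sum_i\log\det A_{i,t}$. Thus $\sum_{\tau<s\le t}q_s\le C\log t$, and summation by parts bounds $\sum_{s>\tau}q_s/(\log s)^2$ by a constant. Given $\mathcal F_\tau$, the process
$$Q_t/(\log t)^2-C\sum_{\tau<s\le t}q_s/(\log s)^2$$
is therefore a supermartingale bounded below. Hence $Q_t=O\{(\log t)^2\}$ almost surely, and Lemma 1 gives the claim.

*Part 2.* Suppose $h(b^\circ)>0$. Then $r$ is nonzero with positive probability, so $\mathbb E(r^2xx^T)$ is invertible. Consider the non-adaptive design
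$$P(a=1\mid x)=\tfrac12\left[1+\kappa\,r(x)\,x^T\{\mathbb E(r^2xx^T)\}^{-1}b^\circ\right]$$
with $\kappa>0$ small. Under this design, almost surely $\gamma_t\to0$ and $\Delta_t$ converges to $(-\kappa b^\circ,\kappa b^\circ)+O(\kappa^2)$. By (3.1), $L_t$ converges to $-2(1-\varepsilon_\infty)\kappa h(b^\circ)+O(\kappa^2)$. Fix $\kappa$ so that this limit is $-3\eta<0$.

For a large fixed $t$, the event that $L_t\le-2\eta$ and $C\gamma_t/\eta^2\le1/2$ then has positive probability under this design, where $C$ is the constant of Lemma 2. It also has positive probability under the $\varepsilon$-greedy policy, which gives every action positive probability at every step. Lemma 2 yields $P(\mathcal H)>0$.

If $L_t\le-\eta$, Lemma 2 shows that $\|b_t\|\le C$ and $h(b_t)\ge\eta$. Since
$$h(b)=2\,\mathbb E\{(b^Tx)_+r\}=2\,\mathbb E\{(b^Tx)_-r\},$$
we get $\eta\le C\|b_t\|\min\{p(b_t),1-p(b_t)\}$. This proves the first two lower bounds. The third follows from Lemma 1 and $\hat\sigma_i^2\le\sup u^2$.

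*Part 3.* Since $Q_t\le Ct$, Lemma 1 shows that eventually $\|\Delta_t\|\le C$ and $g_t\le C/t$. By (S.1), Proposition 3.1 and the martingale strong law,
$$\frac{Q_t}t+\frac1t\sum_{s\le t}L_s\to0 .$$
If $\Delta_t\not\to0$, then $\limsup Q_t/t>0$. Thus $L_t\le-2\eta$ infinitely often for some rational $\eta>0$. Along those times $P(\mathcal H\mid\mathcal F_t)\to1$ by Lemma 2, so $\mathcal H$ occurs by Lévy's law. ∎

### Proof of Corollary 3.1

By Theorem 3.1, both estimators are consistent exactly when $h\equiv0$. In that case $s\mapsto\mathbb E(|v^Tz-s|\,r)$ vanishes for each $v$. Its second distributional derivative is twice the image of the signed measure $r\,dP$ under $z\mapsto v^Tz$. All these images vanish, so the Fourier transform of $r\,dP$ is zero, and $r=0$ almost surely. The converse is immediate. ∎

### Proof of Theorem 3.2

For $b\in\mathcal C$ we have $e_1^Tb=\mathbb E|b^Tx|\ge c\|b\|$. By compactness we may decrease $p_0$ so that $p_0<1/2$ and
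$$e_1^Tb\ge c\|b\|\quad\text{whenever }p(b)\le p_0.\tag{S.7}$$
If $0<p(b)\le p_0$, then $h(b)=2\int_0^\infty\mathbb E[rI\{b^Tx+s<0\}]\,ds>0$. Since $h$ is even, there is $\kappa>0$ such that $\omega\ge2\kappa$ on the band
$$\mathcal B=\{\theta:\ p_0/2\le\min(p(\theta),1-p(\theta))\le p_0\}.$$

Call $t$ *good* if it is regular and $\|G_t\|\le t^{2/3}$. Let $E$ be the event that $\mathcal H$ fails and all $t\ge t_0$ are good. By Theorem 3.1(3) and Lemma 1, it suffices to prove $P(E)=0$ for all large $t_0$.

*Step 1: for $K$ large, $P(E\mid\mathcal F_\tau)\le1/2$ at every good time $\tau$ with $\omega_\tau\ge2\kappa$ and $n_\tau\ge K$.*

Let $S$ be the first $t\ge\tau$ at which $t$ is not good, or $\omega_t<\kappa$, or $n_t<\sqrt K$, or $n_t\ge t^{2/3}$. For $\tau\le t<S$, (S.5) gives $\|\Delta_t\|\le Ct^{-1/3}\le Cn_t^{-1/2}$. Lemma 3 and (S.6) then give
$$
\mathbb E_t(n_{t+1}^{-1/2}-n_t^{-1/2})\le-cn_t^{-3/2},\qquad
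\mathbb E_t(\omega_{t+1}-\omega_t)\ge-Cn_t^{-3/2},\qquad|\omega_{t+1}-\omega_t|\le C/n_t .
$$
The first inequality yields
$$\mathbb E_\tau\sum_{\tau\le t<S}n_t^{-3/2}\le CK^{-1/2}.$$
Each summand exceeds $1/t$, so $S<\infty$ almost surely. By optional stopping, $P(n_S<\sqrt K\mid\mathcal F_\tau)\le K^{-1/4}$.

The same sum bounds, up to constants, both the negative drift and the martingale variance of $\omega$ before $S$. The inequalities of Markov and Kolmogorov give $P(\omega_S<\kappa\mid\mathcal F_\tau)\le CK^{-1/2}$.

If $S$ is not good, then $E$ fails. In the remaining case $S$ is good, $\omega_S\ge\kappa$ and $n_S\ge S^{2/3}$. Then $\|\Delta_S\|\le\min(\delta,Cn_S/S)$, and for small $\delta$, (3.1) gives
$$L_S\le(C\delta-\rho_S\kappa)\,n_S/S\le-cS^{-1/3}.$$
Since $\gamma_S\le C/S$, Lemma 2 gives $P(\mathcal H^c\mid\mathcal F_S)\le CS^{-1/3}\le Ct_0^{-1/3}$. Adding the three bounds proves Step 1.

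*Step 2: on $E$, the rule eventually stays near one of the two cones.*

The band $\mathcal B$ is a cone with interior points. It therefore contains a ball of the radius $D_0$ in Lemma 4 on which $n\ge K$. By that lemma and Step 1, $P(E\mid\mathcal F_t)\le1-c(K')$ at good times with $\|\theta_t\|\le K'$.

Lévy's law now shows that, almost surely on $E$, $\|\theta_t\|\to\infty$ and eventually $\theta_t\notin\mathcal B$. The steps of $\theta_t$ are bounded, so $p(\theta_{t+1})-p(\theta_t)\to0$, and eventually the band cannot be crossed. Lemma 5 rules out staying in $\{p_0<p<1-p_0\}$. By symmetry of the actions, it remains to exclude the event that $E$ occurs and $p(\theta_t)<p_0/2$ eventually.

*Step 3: this last event is null.*

On it, Lemma 5, (S.7) and the law of the iterated logarithm for $G_t$ give
$$\liminf_t\ e_1^TV_t/\sqrt{t\log\log t}\ge0 .$$
On the other hand, the drift of $e_1^TV_t$ is eventually nonpositive by (S.3), (S.4) and the tail condition. Its martingale part has bounded increments, with conditional variances at least $\mathbb E\,\mathrm{Var}(y\mid x)>0$. Such a martingale, divided by $\sqrt{t\log\log t}$, has a strictly negative lower limit almost surely (Stout, 1970). This is a contradiction. ∎

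### Proof of Theorem 4.1

By Theorem 3.1, $\|\Delta_t\|^2=O\{(\log t)^2/t\}$. In particular, almost surely all large times are regular.

*Step 1: a Lyapunov function.*

Choose $\vartheta>0$ so small that $\vartheta|e_1^TP^{-1}\theta|\le n/2$. Write $\partial_1h=e_1^T\nabla h$. If $p(\theta)\le p_0$, Assumption 4 and (S.3) give
$$\partial_1h=2\,\mathbb E[|r|I\{\theta^Tx<0\}],\qquad |h(\theta)|\le\max_x(\theta^Tx)_-\ \partial_1h ,$$
where the maximum is over the support. By compactness, $\max_x(\theta^Tx)_-/\|\theta\|\to0$ as $p(\theta)\to0$. So for every sufficiently small $p_1>0$,
$$\vartheta\,\partial_1h\ge2|\omega|\quad\text{on }\mathcal U=\{\theta\ne0:p(\theta)<p_1\}.$$

Choose $\kappa>0$ with $-\omega\ge3\kappa$ whenever $p(\theta)=p_1$. Let $\chi$ be smooth and non-decreasing, equal to 0 on $(-\infty,\kappa]$ and to 2 on $[2\kappa,\infty)$. Define
$$
F=\vartheta e_1^TP^{-1}\theta+\begin{cases}n\{1-\chi(-\omega)\},&\theta\in\mathcal U,\\-n,&\theta\notin\mathcal U.\end{cases}
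$$
The two formulas agree near the nonzero boundary points of $\mathcal U$, so Lemma 3 applies to $F$ with degree one. Also $\{F>0\}\subset\mathcal U$. On $\mathcal U$, (S.6) gives
$$\mathcal DF=\vartheta\,\partial_1h+\omega\{1-\chi(-\omega)\}+n\chi'(-\omega)\mathcal D\omega\ge|\omega|.\tag{S.8}$$

Take $K$ large, and consider a regular time with $F_t\ge K$. There are two cases.

- **(a)** If $|\omega_t|\ge\kappa/2$, Lemma 3 and (S.8) give $\mathbb E_t(F_{t+1}-F_t)\ge c$.
- **(b)** If $|\omega_t|<\kappa/2$, then $\omega$ changes by $O(1/K)$ along the next step. Hence $F=n+\vartheta e_1^TP^{-1}\theta$ along that step. This function is convex in $\theta$, so (S.8) and (S.10) give $\mathbb E_t(F_{t+1}-F_t)\ge-C\|\Delta_t\|$.

*Step 2: the visits of $\theta_t$ to any bounded set have density zero.*

Let $\psi$ be a $C^2$ convex function that vanishes on $(-\infty,K]$, with $\psi'\le1$ and $\psi''>0$ on $(K,\infty)$. Let $B$ be a ball of radius $D_0$, centered at a multiple of $e_1$ so large that $B\subset\mathcal C$ and $F\ge K+1$ on $B$.

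On $B$ we are in case (b), and $\|\nabla_\theta F\|\ge F/\|\theta\|\ge c$. By Lemma 4, $F$ then increases by at least $c$ with probability at least $c$. Convexity of $\psi$ and Step 1 give, at every regular time,
$$\mathbb E_t\{\psi(F_{t+1})-\psi(F_t)\}\ge cI\{\theta_t\in B\}-C\|\Delta_t\| .$$
These increments are bounded, and $\psi(F_t)/t\le C\|b_t\|\to0$. By the martingale strong law, the visits to $B$ have density zero.

Now fix $K'$ and take $j$ from Lemma 4. Let $I_t$ indicate that $[t,t+j]$ contains a visit to $B$ or a non-regular time. The averages of $I_t$ tend to zero. So do those of $\mathbb E_tI_t$, by the martingale strong law along residue classes modulo $j$. Since $\mathbb E_tI_t\ge cI\{\|\theta_t\|\le K'\}$, Step 2 follows. Lemma 5 now gives the first assertion of the theorem.

*Step 3: transience under Assumption 5.*

Choose $\alpha>0$ such that $\operatorname{tr}\Omega>(\alpha+2)b^T\Omega b$ for all unit $b\in\mathcal C$. Call a regular time *balanced* if $\|\Delta_t\|^2\le(\log t)^3/t$ and each $A_{i,t}/t$ is within $\delta$ of a multiple of $I$. By Lemma 5, almost surely all large times are balanced. We claim that, at balanced times with $F_t\ge K$,
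$$\mathbb E_tF_{t+1}^{-\alpha}\le F_t^{-\alpha}+C\|\Delta_t\|^{\alpha+2}.\tag{S.9}$$

In case (a), the steps of $F$ are bounded, so the drift of $F^{-\alpha}$ is at most $-\alpha F_t^{-\alpha-1}(c-C/F_t)\le0$.

In case (b), let $\Gamma_t=\mathbb E_t(\xi_{t+1}\xi_{t+1}^T)$, with $\xi$ as in Lemma 3. It is within $O(\delta+p_1)$ of $s\Omega$ for some $s\in[c,C]$. Likewise $P_t$ is within $O(\delta)$ of a multiple of $I$. For nonzero $\theta\in\mathcal C$,
$$
\operatorname{tr}(\Omega\nabla^2\|\theta\|^{-\alpha})=-\alpha\|\theta\|^{-\alpha-2}\left\{\operatorname{tr}\Omega-(\alpha+2)\frac{\theta^T\Omega\theta}{\|\theta\|^2}\right\}\le-c\|\theta\|^{-\alpha-2}.
$$
By homogeneity and continuity, $\operatorname{tr}(\Gamma_t\nabla^2_\theta F^{-\alpha})\le-c\|\theta_t\|^{-\alpha-2}$ at $(\theta_t,P_t)$, provided $\vartheta$, $p_1$ and $\delta$ were chosen small enough. Also $\mathcal D(F^{-\alpha})\le0$ by (S.8). A third-order Taylor expansion using (S.10) bounds the drift of $F^{-\alpha}$ by
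$$-c\|\theta_t\|^{-\alpha-2}+C\|\theta_t\|^{-\alpha-1}\|\Delta_t\|+C\|\theta_t\|^{-\alpha-3}.$$
For large $K$, Young's inequality gives (S.9).

The errors in (S.9) are at most $C\{(\log t)^3/t\}^{1+\alpha/2}$, which is summable. Start at a balanced time $\tau$ with $F_\tau\ge K'$. By optional stopping, the conditional probability that $F$ falls below $K$ before an unbalanced time occurs is at most $(K/K')^\alpha+o(1)$ as $\tau\to\infty$. This is at most $1/2$ for large $K'$ and $t_0$. The same holds for $F^-(\theta,P)=F(-\theta,P)$.

By Step 2 and the first assertion, $\max(F_t,F_t^-)\ge K'$ infinitely often. Consider the event that all $t\ge t_0$ are balanced and neither $F_t$ nor $F^-_t$ eventually stays at least $K$. Its conditional probability is at most $1/2$ infinitely often, so it is null by Lévy's law.

Letting $t_0\to\infty$, we find that $\theta_t$ eventually remains in $\mathcal U$ or eventually remains in $-\mathcal U$. Since $p_1$ can be arbitrarily small, $p(b_t)$ converges to 0 or 1. The two limits are equally likely by symmetry of the actions. ∎

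### Proof of Theorem 4.2

By symmetry it suffices to work on $\{J=1\}$. Write $V=X+\tilde\Lambda$, where $X$ is a martingale started at zero and $\tilde\Lambda$ accumulates the drifts (S.4). Interpolate both linearly, and let $(Z,\Lambda)$ solve (4.1) for $X$.

*Step 1: the martingale.*

Realize the actions as $a_t=I\{U_t\le\hat\pi_t\}$ with independent uniform variables $U_t$. Let $\tilde X$ be the sum of the i.i.d. centered vectors
$$\left(\frac{I\{U_t\le\pi_+\}}{\pi_+}-\frac{I\{U_t>\pi_+\}}{\pi_-}\right)x_tu_t,$$
whose covariance is $\Omega/(\pi_+\pi_-)$. After the warm-up, the conditional variance of a step of $X-\tilde X$ is at most $C\{p(b_{t-1})+\varepsilon_t-\varepsilon_\infty\}$, which tends to zero on $\{J=1\}$. By Lenglart's inequality, $\max_{s\le t}\|X_s-\tilde X_s\|=o_P(\sqrt t)$ on that event.

Donsker's theorem remains valid after conditioning on any fixed event of positive probability (Billingsley, 1999, Section 14). The map (4.1) is continuous and commutes with scaling. Hence, given $J=1$,
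$$\sqrt{\pi_+\pi_-/t}\,Z(t)\overset d\to\mathcal Z,\qquad M_t:=\sqrt t+\max_{s\le t}\left(\|X(s)\|+\|Z(s)\|+\|G_{\lfloor s\rfloor}\|\right)=O_P(\sqrt t).$$

*Step 2: the drift acts as a reflection.*

Let $D_t=\max_{s\le t}\|V(s)-Z(s)\|$. After a finite random time $\tau$ we have $p(\theta_s)\le p_0$. From then on, (S.3) and Assumption 4 show that the increments of $\tilde\Lambda$ lie in $\mathcal C^*$ and that $\theta_{\lfloor s\rfloor}^Td\tilde\Lambda(s)\le0$.

Since $e_1$ is interior to $\mathcal C$, every $k\in\mathcal C^*$ satisfies $\|k\|\le Ce_1^Tk$. The total variations of $\Lambda$ and $\tilde\Lambda$ on $[\tau,t]$ are therefore at most $C(M_t+D_t)$.

Because $p(\theta_s)\to0$, we have $\operatorname{dist}(\theta_s,\mathcal C)=o(\|\theta_s\|)$. Together with Lemma 5, this gives
$$\eta_t:=\max_{\tau\le s\le t}\left\{\|V(s)-\theta_{\lfloor s\rfloor}\|+\operatorname{dist}(V(s),\mathcal C)\right\}=o(M_t+D_t).$$
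On $[\tau,t]$ we thus have
$$V^Td\tilde\Lambda\le\eta_t\|d\tilde\Lambda\|,\qquad Z^Td\tilde\Lambda\ge0,\qquad V^Td\Lambda\ge-\eta_t\|d\Lambda\|,\qquad Z^Td\Lambda=0 .$$
Integrating $d\|V-Z\|^2=2(V-Z)^T(d\tilde\Lambda-d\Lambda)$ gives $D_t^2\le D_\tau^2+C\eta_t(M_t+D_t)$. Hence $D_t=o(M_t)$, and $\theta_t=Z(t)+o_P(\sqrt t)$. This proves the limit for $b_t$.

On $\{J=1\}$, the martingale strong law and $\Delta_t\to0$ give $\hat\sigma_i^2\to\mathbb Eu^2=\Omega_{11}$. By Lemma 5, $\hat S_t\to\Omega_{11}I/(\pi_+\pi_-)$. The limits of the Wald statistics follow.

*Step 3: the isotropic case.*

By scaling take $\Omega=I$, and now let $X$ in (4.1) be a Brownian motion. Since $Z^Td\Lambda=0$, Itô's formula shows that $\|Z\|$ is a $d$-dimensional Bessel process from any starting point. Normally reflected standard Brownian motion is reversible with respect to Lebesgue measure (see Bass and Hsu, 1991).

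Start $Z$ uniformly on $\mathcal C\cap\{\|v\|\le\eta\}$. By reversibility, the density of $Z(1)$ at $v\in\mathcal C$ is proportional to $P_v(\|Z(1)\|\le\eta)$, which depends only on $\|v\|$. Letting $\eta\to0$ shows that the direction of $\mathcal Z$ is uniform over the unit vectors of $\mathcal C$ and independent of $\|\mathcal Z\|$. As $\|\mathcal Z\|^2\sim\chi^2_d$, this is the conditioned normal law. ∎

### Proof of Corollary 4.1

Let $\lambda=\lambda_{\max}(\Omega)$. Since $\mathcal Z\in\mathcal C$, we have $\|\mathcal Z\|^2\le(1+R^{-2})\mathcal Z_1^2$. Thus $\mathcal Z_1^2\le w\Omega_{11}$ implies $\|\mathcal Z\|^2\le s\lambda$.

For $\mu>0$ and $v\in[0,1]$, put $D(v)=1+2\mu\lambda(1-v)$. Itô's formula and $Z^T\Omega Z\le\lambda\|Z\|^2$ show that
$$D(v)^{-\nu/2}\exp\{-\mu\|Z(v)\|^2/D(v)\}$$
is a supermartingale. Hence $\mathbb Ee^{-\mu\|\mathcal Z\|^2}\le(1+2\mu\lambda)^{-\nu/2}$. Apply Markov's inequality with $1+2\mu\lambda=\nu/s$, and then the portmanteau theorem. ∎

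## S2 Technical Results

**Lemma 1.** *Almost surely, $\lambda_{\min}(A_{i,t})\ge t\varepsilon_t/4$ for all large $t$ and $i=0,1$.*

*Proof.* With $a_s=I\{U_s\le\hat\pi_s\}$, we have $A_{1,t}\succeq\sum_{s\le t}I\{U_s\le\varepsilon_s/2\}x_sx_s^T$. The summands are independent, and $\sum_t\varepsilon_t/(\sum_{s\le t}\varepsilon_s)^2<\infty$. By Kolmogorov's strong law, this sum divided by $\sum_{s\le t}\varepsilon_s/2$ tends to $I$. Finally, $\sum_{s\le t}\varepsilon_s\ge t\varepsilon_t$. The other action is symmetric. ∎

**Lemma 2.** *For each $\eta>0$ there is $C$ with the following properties.*

1. *If $\rho\in[0,1-\varepsilon_\infty]$ and $\ell_\rho(\Delta)\le-\eta$, then $\|\Delta\|\le C$ and $h(\Delta_1-\Delta_0)\ge\eta$.*
2. *After the warm-up, on $\{L_\tau\le-2\eta\}$,*
$$P(L_t\le-\eta\text{ for all }t\ge\tau\mid\mathcal F_\tau)\ge1-C\gamma_\tau/\eta^2 .$$

*If $\varepsilon_\infty>0$, then $C$ can be chosen independently of $\eta$.*

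*Proof.* Let $f=\max(x^T\Delta_0,x^T\Delta_1)$. The first two terms of (3.1) sum to $\rho\,\mathbb Ef^2+(1-\rho)\|\Delta\|^2/2\ge0$. So $h(b)\ge\eta$, and hence $\|b\|\ge c\eta$. Since $\ell_\rho$ is affine in $\rho$ and $\ell_0\ge0$, increasing $\rho$ can only lower a negative value of $\ell_\rho$.

If $\varepsilon_\infty>0$, the bound on $\|\Delta\|$ follows from $\ell_\rho\ge\varepsilon_\infty\|\Delta\|^2/2-\mathbb Er^2$, uniformly in $\eta$. In general, suppose $\ell_1=\mathbb Ef^2-2\mathbb E(rf)\le-\eta$ along a sequence with, say, $\|\Delta_1\|\to\infty$. Then $f$ is bounded in $L^2$, so (S.2) forces $P(f=x^T\Delta_1)\to0$ and $\Delta_0$ to stay bounded. It follows that $\mathbb E(rf)=\mathbb E\{r(f-x^T\Delta_0)\}\to0$, a contradiction. This proves part 1.

For part 2, the remainder in the linearization of $|b'^Tx|$ at $b$ is at most
$$2|(b'-b)^Tx|\,I\{|b^Tx|\le|(b'-b)^Tx|\}.$$
By (S.2), its mean is at most $C\|b'-b\|^2/\|b\|$. So whenever $\ell_\rho(\Delta)\le-\eta$, (3.1) and part 1 give, for every $\Delta'$,
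$$\ell_\rho(\Delta')\le\ell_\rho(\Delta)+\nabla\ell_\rho(\Delta)^T(\Delta'-\Delta)+C\|\Delta'-\Delta\|^2/\eta .$$

Suppose $L_{t-1}\le-\eta$, so that $\ell_{\rho_t}(\Delta_{t-1})\le L_{t-1}$. Put $\zeta_t=\gamma_{t-1}-\gamma_t$. By (S.1), $\|\Delta_t-\Delta_{t-1}\|^2\le C\zeta_t$. Since $g_t\le C\|A^{-1}x_t\|$, deleting the denominator $1+g_t$ from the update changes it by at most $C\zeta_t$. Then (3.2) gives, with gradients of $\ell_{\rho_t}$ taken at $\Delta_{t-1}$,
$$\mathbb E_{t-1}\{\nabla\ell^T(\Delta_t-\Delta_{t-1})\}\le-\tfrac12\sum_i\nabla_{\Delta_i}\ell^TA_{i,t-1}^{-1}\nabla_{\Delta_i}\ell+C\,\mathbb E_{t-1}\zeta_t\le C\,\mathbb E_{t-1}\zeta_t .$$

Now $\sum_{t>\tau}\zeta_t\le\gamma_\tau$, and we may assume $\eta\le\mathbb Er^2$. Up to and including the first time that $L_t>-\eta$, the difference $L_t-L_\tau$ is therefore at most a martingale of variance at most $C\gamma_\tau$ plus an increasing process of mean at most $C\gamma_\tau/\eta$. By the inequalities of Kolmogorov and Markov, each exceeds $\eta/2$ with probability at most $C\gamma_\tau/\eta^2$. ∎

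In the remaining lemmas, $\varepsilon_\infty>0$.

**Lemma 3.** *At a regular time $t$, let $\xi_{t+1}=(2a_{t+1}-1)\,tA_{a_{t+1},t}^{-1}x_{t+1}u_{t+1}$. Then $\|\xi_{t+1}\|\le C$ and*
$$\theta_{t+1}-\theta_t=\xi_{t+1}+O(\|\Delta_t\|+1/t),\quad \mathbb E_t\xi_{t+1}=\rho_{t+1}P_t\nabla h(\theta_t),\quad P_{t+1}-P_t=O(1/t).\tag{S.10}$$
*Let $f(\theta,P)$ be positively homogeneous of degree $k$ in $\theta$, with $f$ and $\nabla_\theta f$ locally Lipschitz in $(\theta,P)$ for $\theta\ne0$. If $\|\theta_t\|$ exceeds a sufficiently large constant, then $|f_{t+1}-f_t|\le C\|\theta_t\|^{k-1}$ and*
$$\mathbb E_t(f_{t+1}-f_t)=\rho_{t+1}(\mathcal Df)_t+O\left(\|\theta_t\|^{k-2}+\|\theta_t\|^{k-1}\|\Delta_t\|\right).$$
*For $k=1$, the increments are bounded at all regular times.*

*Proof.* Write $\theta_{t+1}-\theta_t=b_t+(t+1)(b_{t+1}-b_t)$ and use (S.1). The mean of $\xi_{t+1}$ follows from
$$\mathbb E_t[I\{a_{t+1}=i\}x_{t+1}u_{t+1}]=(2i-1)\rho_{t+1}\nabla h(\theta_t)/2 .$$
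The bound on $P_{t+1}-P_t$ follows from the Sherman–Morrison formula. The rest is Taylor's theorem and homogeneity, using $\|\theta_t\|/t\le2\|\Delta_t\|$ to absorb the terms in $1/t$. ∎

**Lemma 4.** *There are constants $c,D_0>0$ with the following properties at every regular time $t$.*

1. *For every $\mathcal F_t$-measurable unit vector $e$, $P\{e^T(\theta_{t+1}-\theta_t)\ge c\mid\mathcal F_t\}\ge c$.*
2. *For each ball $B$ of radius $D_0$ and each $K'$, there is a deterministic $j\ge1$ such that, if $\|\theta_t\|\le K'$, then with conditional probability at least $c^j$ the interval $[t,t+j]$ contains a visit to $B$ or a non-regular time.*

*Proof.* The vector $xu$ is bounded and centered, with nonsingular covariance. Hence $P(v^Txu\ge c)\ge c$ uniformly over unit vectors $v$. Action 1 has probability at least $\varepsilon_\infty/2$ whatever the values of $(x,u)$. Take $v$ proportional to $A_{1,t}^{-1}e$ and apply (S.10) to obtain part 1.

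For part 2, let $e$ point toward the center of $B$, which lies at distance $D$ from $\theta_t$. On the event in part 1, the new squared distance is at most $D^2-2cD+C$. This is at most $D^2-1$ if $D\ge D_0:=(C+1)/(2c)$. Iterate. ∎

**Lemma 5.** *Let Assumption 3 hold. Consider the event that $\Delta_t\to0$ and the visits of $\theta_t$ to every bounded set have density zero. Almost surely on this event,*
$$\frac1t\sum_{s\le t}\min\{p(\theta_s),1-p(\theta_s)\}\to0,\qquad \frac{A_{i,t}-(A_{i,t})_{11}I}{t}\to0 .$$
*If in addition $p(\theta_t)<1/2$ eventually, then $A_{1,t}/t\to\pi_+I$, $A_{0,t}/t\to\pi_-I$, and*
$$V_t=\theta_t+o(\|\theta_t\|+\|G_t\|).$$

*Proof.* For large $K'$, Lemma 3 gives at regular times
$$\mathbb E_t\{h(\theta_{t+1})-h(\theta_t)\}\ge c\|\nabla h(\theta_t)\|^2-C/K'-C\|\Delta_t\|-CI\{\|\theta_t\|\le K'\}.$$
Sum over $t$, use the martingale strong law and $h(\theta_t)/t=h(b_t)\to0$, and let $K'\to\infty$. The averages of $\|\nabla h(\theta_s)\|^2$ then tend to zero. By Assumption 3 and compactness, $\|\nabla h\|$ is bounded away from zero on $\{\theta\ne0:\eta\le p(\theta)\le1-\eta\}$ for each $\eta>0$. This gives the first limit.

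The conditional mean of $A_{i,t+1}-A_{i,t}$ is within $C\min\{p(\theta_t),1-p(\theta_t)\}$ of a multiple of $I$. The multiple is $1-\varepsilon_{t+1}/2$ for the action recommended to the majority, and $\varepsilon_{t+1}/2$ for the other. The martingale strong law gives the statements about $A_{i,t}$.

Finally, under the additional condition,
$$\theta_t=tA_{1,t}^{-1}N_{1,t}-tA_{0,t}^{-1}N_{0,t}=V_t+o(\|N_{0,t}\|+\|N_{1,t}\|),$$
and $\|N_{i,t}\|\le C(\|\theta_t\|+\|G_t\|)$ by (S.5). ∎
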